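# Exactly Error-Free FastTwoSum: Necessary and Sufficient Conditions for Every Faithful Rounding Mode and Every Base

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when FastTwoSum is an error-free transformation (EFT). The characterization covers every base, every precision $p\ge2$ and every choice of faithful roundings, and it includes subnormal numbers and saturation. In base 2, barring overflow of the sum, FastTwoSum is an EFT under all faithful roundings if and only if either $a+b$ is a floating-point number, or $a$ is a multiple of $\mathrm{ulp}(b)$ and $a+b$ has at most $2p$ significant bits. This enlarges the sufficient conditions of Park, Lim and Nagarakatte to the largest possible domain. Other bases require one further condition, on a single digit of $a$. We also obtain exact conditions for TwoSum, for ExtractScalar, and for a variant of FastTwoSum with $k$ outputs.

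## 1 Introduction

Many accurate numerical algorithms need the error of a floating-point addition as well as its result. FastTwoSum attempts to compute both in three operations. Its inputs $a,b$ belong to a floating-point set $\mathbb F$, and $\circ_1,\circ_2,\circ_3$ are roundings.

$$
\boxed{\begin{aligned}
&\textbf{FastTwoSum}(a,b):\\
&\quad x=\circ_1(a+b)\\
&\quad z=\circ_2(x-a)\\
&\quad y=\circ_3(b-z)\\
&\quad\textbf{return }x,y
\end{aligned}}
$$

A run is an *error-free transformation (EFT)* if its outputs are finite and $x+y=a+b$. Dekker [4] proved that this holds under round-to-nearest when the base is at most 3 and $|a|\ge|b|$.

Later work relaxed the order of the operands, the base and the rounding mode [1, 5, 7, 8, 14]. For arbitrary faithful roundings in base 2, the most general conditions we know are those of Park, Lim and Nagarakatte [11]. They require that $a$ be a multiple of $\mathrm{ulp}(b)$ and that $b$ be a multiple of $2^{1-2p}\,\mathrm{ufp}(a)$, where $p$ is the precision.

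These conditions are sufficient only. They come from making the second and third operations exact, which leaves open whether two inexact operations could compensate for each other. They also say little about operands that succeed under some roundings and fail under others.

This paper gives a complete classification in every base $\beta\ge2$. We show that the second and third operations are never both inexact, so compensation cannot occur, and we determine when each of them is exact. The main result, Theorem 3, decides every run in which $a+b$ is in range, and Theorem 5 decides the remaining runs. The outcome depends on $\circ_1$ but never on $\circ_2$ or $\circ_3$. Theorem 4 extracts the exact set of operands that succeed under all faithful roundings. We then specialize the classification to the usual rounding modes and apply it to three related algorithms. All proofs are self-contained.

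## 2 Background

### 2.1 Definitions

Fix integers $\beta\ge2$, $p\ge2$ and $E_{min}\le E_{max}$. The set $\mathbb F$ consists of the numbers $M\beta^{E-p+1}$ with $M,E\in\mathbb Z$, $|M|<\beta^p$ and $E_{min}\le E\le E_{max}$. Its elements, including all operands below, are finite. We write

$$u=\beta^{-p},\qquad \omega=\beta^{E_{min}-p+1},\qquad \Omega=(\beta^p-1)\beta^{E_{max}-p+1}.$$

Examples assume an exponent range wide enough to contain them.

**Definition 1.** For real $r\ne0$, let $\mathrm{ufp}(r)=\beta^{\lfloor\log_\beta|r|\rfloor}$, and let $\mathrm{ufp}(0)=0$. Let
$$\mathrm{ulp}(r)=\max(\beta u\cdot\mathrm{ufp}(r),\ \omega).$$
For nonzero $r\in\omega\mathbb Z$, let $\mathrm{uls}(r)$ be the largest integer power of $\beta$ of which $r$ is an integer multiple.

We always have $|r|<\beta^p\,\mathrm{ulp}(r)$. If $\mathrm{ulp}(r)>\omega$, we also have $|r|\ge\beta^{p-1}\mathrm{ulp}(r)$. The *integral significand* of $a\in\mathbb F$ is $M_a=a/\mathrm{ulp}(a)$.

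**Definition 2.** $\mathbb F_{2p}$ is the set of $r\in\omega\mathbb Z$ such that $r\in u\cdot\mathrm{ulp}(r)\mathbb Z$. These are the multiples of $\omega$ with at most $2p$ significant digits.

### 2.2 Faithful Rounding

If $|r|\le\Omega$ and $r\notin\mathbb F$, the elements of $\mathbb F$ just below and just above $r$ are the two multiples of $\mathrm{ulp}(r)$ that enclose it. We call them the *neighbors* of $r$.

A *faithful* rounding leaves the elements of $\mathbb F$ unchanged and sends any other $r$ with $|r|\le\Omega$ to one of its neighbors. If $|r|>\Omega$, it returns $\pm\Omega$ (*saturation*) or $\pm\infty$, with the sign of $r$. Each operation may make its own choice, and an infinite operand gives a non-finite result. All roundings in this paper are faithful.

The usual examples are round-down (RD), round-up (RU), round-toward-zero (RZ) and round-to-nearest (RN). In base 2, round-to-odd (RO) selects the neighbor with odd integral significand, and it saturates.

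### 2.3 Basic Properties of Floating-Point

**Lemma 1.** *Let $r\in\omega\mathbb Z$, and let $\sigma$ be an integer power of $\beta$.*

- *(i) If $0<|r|\le\Omega$, then $r\in\mathbb F$ if and only if $|r|<\beta^p\,\mathrm{uls}(r)$.*
- *(ii) If $r\in\sigma\mathbb Z$ and $|r|\le\min(\beta^p\sigma,\Omega)$, then $r\in\mathbb F$.*
- *(iii) If $r\in\sigma\mathbb Z$ and $\sigma\le\mathrm{ulp}(\Omega)$, then every finite faithful rounding of $r$ lies in $\sigma\mathbb Z$.*
- *(iv) If $|r|\le\Omega$, $r\notin\mathbb F$ and $x$ is a neighbor of $r$, then $\mathrm{uls}(r-x)=\mathrm{uls}(r)<\mathrm{ulp}(r)$.*

*Proof.* For $0<|r|\le\Omega$, membership in $\mathbb F$ means $\mathrm{uls}(r)\ge\mathrm{ulp}(r)$. Since $\mathrm{uls}(r)\ge\omega$, this is equivalent to $\beta^p\mathrm{uls}(r)\ge\beta\,\mathrm{ufp}(r)$, which gives (i).

In (ii), either $r=0$, or $|r|$ is a power of $\beta$, or $|r|<\beta^p\sigma\le\beta^p\mathrm{uls}(r)$. So (ii) follows from (i).

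For (iii), a finite rounding that changes $r$ returns either $\pm\Omega$ or a multiple of $\mathrm{ulp}(r)>\sigma$. For (iv), $x$ is a multiple of $\mathrm{ulp}(r)$ and $r$ is not. ∎

Throughout the paper we write
$$s=a+b,\qquad g=\mathrm{ulp}(s),\qquad \delta=s-x,\qquad w=x-a=b-\delta.$$

Several proofs use *normalized units*. If $b\ne0$, we negate both operands if necessary and rescale $\mathbb F$ by a power of $\beta$, so that $b>0$ and $\mathrm{ulp}(b)=1$. Both steps preserve faithfulness. Put $L=\beta^{p-1}$ and $N=\beta^p$, so that $2\le\beta\le L\le N/2$. Then $b$ is an integer in $[1,N-1]$, and the following facts hold.

- **(N1)** $\Omega=(N-1)\beta^j$ for some $j\ge0$. Hence either $\Omega=N-1$ or $\Omega\ge2N-2\ge N+L$.
- **(N2)** Elements of $\mathbb F$ of magnitude at least $N$, $L$ or $L-1$ are multiples of $\beta$, $1$ or $1/\beta$, respectively. The last claim uses $L-1\ge L/\beta$.
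- **(N3)** If $a\notin\mathbb Z$, then $\omega\le1/\beta$ and $|a|<L\le b$.

### 2.4 Exactness Conditions for FastTwoSum

As in [11], we consider two properties of a run.

**Property 1.** $w\in\mathbb F$.

**Property 2.** $\delta\in\mathbb F$.

Property 1 gives $z=w$ and $y=\circ_3(\delta)$. So when Property 1 holds, the run is an EFT exactly when Property 2 holds. The main theorem of [11] establishes both properties under the following hypotheses.

**Theorem A** ([11, Theorem 2]). *Let $\beta=2$ and $|a+b|\le\Omega$. If $a\in\mathrm{ulp}(b)\mathbb Z$ and $b\in2u^2\cdot\mathrm{ufp}(a)\mathbb Z$, then FastTwoSum is an EFT under all faithful roundings.*

## 3 EFT Conditions for Faithful Rounding

We assume $|s|\le\Omega$ throughout this section. We first decide Property 2, then Property 1, and finally show that an EFT needs both. Property 2 is symmetric in the operands, so we write $\{a,b\}=\{A,B\}$ with $|A|\ge|B|$.

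**Lemma 2.**

- *(i) $A\in ug\mathbb Z$. Hence $s\in\mathbb F_{2p}$ if and only if $B\in ug\mathbb Z$.*
- *(ii) If $s\notin\mathbb F_{2p}$, then $\omega<ug$, $g\le\mathrm{ulp}(A)$ and $0<|B|<g/\beta$. The neighbors of $s$ are $A$ and $A+\mathrm{sgn}(B)g$.*

*Proof.* From $|s|\le\beta|A|$ we get $g\le\beta\,\mathrm{ulp}(A)$. So $A\in(g/\beta)\mathbb Z\subseteq ug\mathbb Z$, which proves (i).

Suppose $s\notin\mathbb F_{2p}$. Then $B\notin ug\mathbb Z$, so $\omega\le\mathrm{ulp}(B)\le ug/\beta$ and $0<|B|<g/\beta$. Since $g>\omega$, we have $|s|\ge\beta^{p-1}g$, and therefore $|A|>\beta^{p-1}g-g/\beta$. As $A$ is a multiple of $g/\beta$, it follows that $|A|\ge\beta^{p-1}g$ and $\mathrm{ulp}(A)\ge g$. Thus $A$ is a multiple of $g$ at distance less than $g$ from $s$. ∎

**Theorem 1.** *$\delta\in\mathbb F$ if and only if at least one of the following conditions holds:*

- *(i) $s\in\mathbb F_{2p}$;*
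- *(ii) $x=A$.*

*Proof.* Under (i), $\delta\in ug\mathbb Z$ and $|\delta|<g\le\Omega$, so Lemma 1(ii) applies. Under (ii), $\delta=B$.

If neither holds, Lemma 2 gives $|\delta|=g-|B|>g/\beta$. Lemma 1(iv) gives $\mathrm{uls}(\delta)=\mathrm{uls}(s)\le ug/\beta$. Hence $|\delta|>\beta^p\mathrm{uls}(\delta)$, and $\delta\notin\mathbb F$. ∎

Property 1 depends on the order of the operands. The next definition names the cases that arise.

**Definition 3.** The pair $(a,b)$ is *aligned* if $a\in\mathrm{ulp}(b)\mathbb Z$. It is

- a *carry pair* if it is aligned, $ab>0$, and
$$|b|+\big(|a|\bmod\beta\,\mathrm{ulp}(b)\big)>\beta^p\,\mathrm{ulp}(b);$$
- a *boundary pair* if it is not aligned, $ab>0$, $|b|=\mathrm{ufp}(b)$, and $\beta a\in\mathrm{ulp}(b)\mathbb Z$;
- a *distant pair* if $|a|>|b|$ and $s\notin\mathbb F_{2p}$;
- a *safe pair* if $s\in\mathbb F$, or if it is aligned, is not a carry pair, and satisfies $b\in ug\mathbb Z$.

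In a carry pair, the single digit of $a$ in the last place of $b$ is enough to push $|b|$ past the next power of $\beta$. The left side of the defining inequality is at most $(\beta^p+\beta-2)\mathrm{ulp}(b)$, so *base 2 has no carry pairs*.

**Lemma 3.** *Carry pairs and boundary pairs satisfy $s\in\mathbb F_{2p}\setminus\mathbb F$. The four classes are disjoint, and every aligned pair is a safe, carry or distant pair.*

*Proof.* We use normalized units for the first claim. For a carry pair, $r=a\bmod\beta$ is nonzero, so $a<N$ by (N2). Also $N<b+r<N+\beta$, $s\ge b+r$, and $s\equiv b+r\pmod\beta$. Thus $s$ is an integer in $(N,2N)$ that is not divisible by $g=\beta$. For a boundary pair, $0<a<L=b$. Thus $s\in(L,N)$ is a multiple of $1/\beta$ but not of $g=1$. In both cases $s\in\mathbb F_{2p}\setminus\mathbb F$.

Disjointness follows, because a distant pair has $s\notin\mathbb F$ and $b\notin ug\mathbb Z$ by Lemma 2(i).

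Finally, consider an aligned pair that is not a carry pair. If $s\in\mathbb F_{2p}$, it is safe by Lemma 2(i). If $s\notin\mathbb F_{2p}$, then $|a|\le|b|$ is impossible, since Lemma 2(ii) would give $0<|a|<\mathrm{ulp}(b)$. So the pair is distant. ∎

**Theorem 2.** *Let $s\notin\mathbb F$. Then $w\in\mathbb F$ if and only if one of the following conditions holds:*

- *(i) $(a,b)$ is aligned and is not a carry pair;*
- *(ii) $(a,b)$ is a carry pair or a boundary pair, and $|x|<|s|$.*

*Proof.* We use normalized units and recall that $0<|w-b|<g$.

First let $a\in\mathbb Z$. Then $s$ is an integer outside $\mathbb F$, so $N<|s|\le\Omega$, $g\ge\beta$ and $|s|\ge Lg$.

**Case 1: $a\in\mathbb Z$ and $g\ge\beta^2$.** Both $N$ and $g$ are at most $Lg/\beta$. Hence $|a|>Lg-N\ge Lg/\beta$, so $a\in(g/\beta)\mathbb Z\subseteq\beta\mathbb Z$. In particular, the pair is not a carry pair. Moreover, $w\in(g/\beta)\mathbb Z$ and
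$$|w|<N+g\le Lg=N\cdot(g/\beta).$$
Since $Lg\le\Omega$, Lemma 1(ii) gives $w\in\mathbb F$.

**Case 2: $a\in\mathbb Z$ and $g=\beta$.** Here $x\in\beta\mathbb Z$, and $w$ is an integer with $-\beta<w<N+\beta$. So $w\notin\mathbb F$ exactly when $w>N$. We show that $w>N$ exactly when the pair is a carry pair and $|x|>|s|$. Let $r=|a|\bmod\beta$.

Suppose $w>N$. Then $w\notin\beta\mathbb Z$, so $a\notin\beta\mathbb Z$ and $|a|<N$. Since $|s|>N$, this forces $a>0$. From $w\equiv-r\pmod\beta$ we get $w=N+\beta-r$. Now $w<b+\beta$ gives $b+r>N$, and $w>b$ gives $x>s>0$.

Conversely, suppose $a>0$, $b+r>N$ and $x>s$. Then $w>b>N-r$ and $w\equiv N-r\pmod\beta$. Hence $w\ge N-r+\beta>N$.

In the remaining cases $a\notin\mathbb Z$. By (N3), $s$ is a non-integer in $(0,N+L)$.

**Case 3: $a\notin\mathbb Z$ and $s<L$.** Here $a<0$, so the pair is not a boundary pair. Since $g\le1/\beta$, we have $0<|w-b|<1/\beta$. Thus $w$ exceeds $L-1$ and is not a multiple of $1/\beta$. By (N2), $w\notin\mathbb F$.

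**Case 4: $a\notin\mathbb Z$ and $L<s<N$.** Here $g=1$, so $x$ is an integer and $w$ is a non-integer greater than $L-1$. By (N2) and Lemma 1(ii), $w\in\mathbb F$ if and only if $w<L$ and $\beta w\in\mathbb Z$.

The second condition is equivalent to $\beta a\in\mathbb Z$. Since $w=b-\delta$ with $|\delta|<1$, the first is equivalent to $b=L$ and $\delta>0$. When $b=L$, the inequality $s>L$ gives $a>0$. So $w\in\mathbb F$ exactly when the pair is a boundary pair and $x<s$.

**Case 5: $a\notin\mathbb Z$ and $s>N$.** The pair is not a boundary pair, because $b=L$ would give $s<2L\le N$. Here $g=\beta$ and $x\ge N$. So $w$ is a non-integer greater than $N-L\ge L$, and $w\notin\mathbb F$. ∎

The next lemma shows that an inexact second operation is followed by an exact third one.

**Lemma 4.** *If $w\notin\mathbb F$, then*

- *(i) $\mathrm{ulp}(a)\le\mathrm{ulp}(b)$ and $\mathrm{ulp}(w)\le\beta\,\mathrm{ulp}(b)$;*
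- *(ii) $|w|\le\Omega$ unless $|b|=\Omega$;*
- *(iii) $b-z\in\mathbb F$ whenever $z$ is finite.*

*Proof.* We have $s\notin\mathbb F$, since otherwise $w=b$. So we are in one of Cases 2–5 above, with $w\notin\mathbb F$. In each of them $|a|<N$ and $0<w<N+\beta$, which proves (i).

In Cases 2 and 5 we have $N<s\le\Omega$, so $\Omega\ge N+\beta$ by (N1). Also $L<w<N+\beta$ and $b\ge L$; in Case 2 the latter follows from $b>N-\beta$. Hence $z$ is an integer in $[L,N+\beta]$. Then $b-z$ is an integer of magnitude at most $N+\beta-L\le N$, so it lies in $\mathbb F$.

In Cases 3 and 4 we have $|w-b|<1$, so $w\le\Omega$ unless $b=\Omega$. A finite $z$ lies in $[b-1,b+1]$ and is a multiple of $1/\beta$ by (N2). Lemma 1(ii) gives $b-z\in\mathbb F$. ∎

We can now classify the runs of FastTwoSum.

**Theorem 3.** *Let $\beta\ge2$, $p\ge2$ and $|a+b|\le\Omega$, and let $\circ_1,\circ_2,\circ_3$ be any faithful roundings. Then $x+y=a+b$ if and only if one of the following conditions holds:*

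- *(i) $(a,b)$ is a safe pair;*
- *(ii) $(a,b)$ is a distant pair and $x=a$;*
- *(iii) $(a,b)$ is a carry pair or a boundary pair, and $|x|<|a+b|$.*

*Proof.* Suppose Property 1 fails. If $z$ is infinite, the run is not an EFT. If $z$ is finite, Lemma 4(iii) gives $y=b-z\ne b-w=\delta$. So a run is an EFT if and only if Properties 1 and 2 both hold.

Both hold when $s\in\mathbb F$. For $s\notin\mathbb F$ we apply Theorems 1 and 2 and Lemma 3.

- A safe pair is aligned, is not a carry pair, and has $s\in\mathbb F_{2p}$. It satisfies both properties.
- A distant pair is aligned and is not a carry pair, so it satisfies Property 1. It satisfies Property 2 exactly when $x=a$.
- A carry or boundary pair satisfies Property 2. It satisfies Property 1 exactly when $|x|<|s|$.
- Any other pair is neither aligned nor a boundary pair, so it violates Property 1. ∎

Thus a safe pair succeeds with every choice of $x$. A distant, carry or boundary pair succeeds with exactly one of the two neighbors of $s$. Every other pair fails under every faithful rounding. This gives the exact form of Theorem A.

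**Theorem 4.** *Let $\beta\ge2$, $p\ge2$ and $|a+b|\le\Omega$. FastTwoSum is an EFT under all faithful roundings if and only if $a+b\in\mathbb F$ or all of the following conditions hold:*

- *(i) $a\in\mathrm{ulp}(b)\mathbb Z$;*
- *(ii) $b\in u\cdot\mathrm{ulp}(a+b)\mathbb Z$;*
- *(iii) $ab\le0$, or $|b|+(|a|\bmod\beta\,\mathrm{ulp}(b))\le\beta^p\,\mathrm{ulp}(b)$.*

*In base 2, Condition (iii) follows from Condition (i). If the criterion fails, then the run using only RD or the run using only RU is not an EFT.*

*Proof.* The criterion says that the pair is safe. For any other pair, $s\notin\mathbb F$, and Theorem 3 shows that at least one of $x=\mathrm{RD}(s)$ and $x=\mathrm{RU}(s)$ leads to failure. ∎

In base 2 we can list the pairs that Theorem A misses.

**Corollary 1.** *Let $\beta=2$. The safe pairs outside the hypotheses of Theorem A are exactly*

- *(i) the pairs with $a+b\in\mathbb F$ that are not aligned;*
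- *(ii) the pairs with $|a|=\mathrm{ufp}(a)$ and $ab<0$ in which $b$ is an odd multiple of $u^2|a|$.*

*Proof.* A safe pair that is not aligned is of type (i). An aligned safe pair has $b\in ug\mathbb Z$. If also $b\notin2u^2\mathrm{ufp}(a)\mathbb Z$, then $|b|<u\cdot\mathrm{ufp}(a)$ and $\mathrm{ufp}(s)<\mathrm{ufp}(a)$. This forces $|a|=\mathrm{ufp}(a)$, $ab<0$ and $g=u|a|$, which gives (ii). Conversely, a pair of type (ii) has $|b|<u|a|$ and $g=u|a|$, so it is safe. ∎

For example, $a=2^p$ and $b=-2^{-p}$ form a safe pair. Their exponents differ by $2p$, whereas Theorem A allows at most $2p-1$.

Condition (iii) of Theorem 4 matters in every base $\beta\ge3$, since $a=b=\beta^p-1$ is then a carry pair. Take $\beta=10$, $p=2$ and $a=b=99$. Rounding the sum to $190$ gives $z=91$ and $y=8$, which is an EFT. Rounding it to $200$ gives $w=101$, and $y$ is $-1$ or $-11$ instead of $-2$.

## 4 EFT Conditions for Specific Rounding Modes

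It remains to treat $|s|>\Omega$. An infinite $x$ rules out an EFT, so only saturating modes such as RO and RZ are of interest.

**Theorem 5.** *Let $|a+b|>\Omega$ and $|x|=\Omega$. Then $b-z\in\mathbb F$. Moreover, $x+y=a+b$ if and only if at least one of the following conditions holds:*

- *(i) $a\in\mathrm{ulp}(b)\mathbb Z$;*
- *(ii) $|a|=\Omega/2$.*

*Proof.* We use normalized units, so $a,b>0$ and $x=\Omega$. The error $\delta=s-\Omega$ lies in $(0,\min(a,b)]$ and is a multiple of $\mathrm{ulp}(\min(a,b))$. Hence $\delta\in\mathbb F$. Also $0\le w<b$.

Under (i), $w$ is an integer. Under (ii), $w=a$. In both cases $w\in\mathbb F$, so $b-z=\delta$ and the run is an EFT.

Suppose neither condition holds. By (N3), $a<L\le b$. Then $\Omega<s<N+L$, so $\Omega=N-1$ by (N1), and $w=N-1-a$ is not an integer.

If $w<L$, then $N-1-L<a<L$. This forces $\beta=2$, and (N2) gives $a=L-\tfrac12=\Omega/2$, which we excluded. So $L<w<b$, and $z$ is an integer in $[L,b]$. Therefore $b-z\in\mathbb F$ and $y=b-z\ne\delta$. ∎

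For sums in range, Theorem 3 reduces each rounding mode to the question of which neighbor it selects. In the next three corollaries, $|s|\le\Omega$ and $\circ_2,\circ_3$ are arbitrary faithful roundings.

**Corollary 2.** *Let $\beta=2$ and $\circ_1=\mathrm{RO}$. Then $x+y=a+b$ if and only if at least one of the following conditions holds:*

- *(i) $a+b\in\mathbb F$;*
- *(ii) $(a,b)$ is aligned, and $M_a$ is odd or $b\in u\cdot\mathrm{ulp}(a+b)\mathbb Z$;*
- *(iii) $ab>0$, $|b|=\mathrm{ufp}(b)$, and $2|a|/\mathrm{ulp}(b)$ is an integer congruent to $3$ modulo $4$.*

*Proof.* An aligned pair is safe or distant. For a distant pair, $a$ is a neighbor of $s$, so $x=a$ exactly when $M_a$ is odd. For a boundary pair in normalized units, $b=L$ is even and $2a$ is odd. The neighbor toward zero is $L+\lfloor a\rfloor$, which is odd exactly when $2a\equiv3\pmod4$. ∎

For instance, $a=3/2$ and $b=2^{p-1}$ are not aligned and their sum is inexact. Under RO they nevertheless give the EFT $x=2^{p-1}+1$, $y=1/2$.

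**Corollary 3.** *Let $\circ_1$ be RD, RU or RZ, and let $S$ be the condition $b>0$, $b<0$ or $ab>0$, respectively. Then $x+y=a+b$ if and only if one of the following conditions holds:*

- *(i) $(a,b)$ is safe;*
- *(ii) $S$ holds, and $(a,b)$ is aligned or is a boundary pair.*

*Proof.* For a distant pair, $S$ is equivalent to $x=a$ by Lemma 2(ii). Carry and boundary pairs have $ab>0$, so for them $S$ is equivalent to $|x|<|s|$. ∎

**Corollary 4.** *Let $\circ_1$ round to nearest. Then $x+y=a+b$ if and only if one of the following conditions holds:*

- *(i) $(a,b)$ is safe or distant;*
- *(ii) $(a,b)$ is a carry or boundary pair, and the fractional part of $|s|/g$ is less than $1/2$, or equals $1/2$ with the tie resolved toward zero.*

*Proof.* For a distant pair, $|b|<g/2$, so $x=a$. Condition (ii) restates Theorem 3(iii). ∎

For a carry pair, this fractional part is one of $1/\beta,\dots,(\beta-2)/\beta$, and each of these values occurs. All of them are below $1/2$ exactly when $\beta\le3$, which explains Dekker's restriction on the base.

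## 5 Applications

### 5.1 TwoSum

TwoSum, due to Møller [9] and Knuth [6], removes the restriction on operand order under RN. Up to the naming of the operands, it extends FastTwoSum by three operations.

$$
\boxed{\begin{aligned}
&\textbf{TwoSum}(a,b):\\
&\quad x=\circ_1(a+b),\quad z=\circ_2(x-a),\quad y=\circ_3(b-z)\\
&\quad z'=\circ_4(x-z),\quad y'=\circ_5(a-z'),\quad t=\circ_6(y+y')\\
&\quad\textbf{return }x,t
\end{aligned}}
$$

Let $\varepsilon=w-z$ be the error of the second operation. We assume $|b|<\Omega$, which keeps $z$ finite by Lemma 4(ii).

**Theorem 6.** *Let $|a+b|\le\Omega$ and $|b|<\Omega$. A run of TwoSum satisfies $x+t=a+b$ if and only if $\delta\in\mathbb F$ and $\varepsilon\in\mathbb F$. Every faithful run does so if and only if both of the following conditions hold:*

- *(i) $a\in u\cdot\mathrm{ulp}(b)\mathbb Z$;*
- *(ii) $b\in u\cdot\mathrm{ulp}(a+b)\mathbb Z$.*

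*Proof.* **A single run.** If $w\in\mathbb F$, then $\varepsilon=0$, $z'=a$, $y'=0$ and $t=\circ_3(\delta)$, and the claim follows.

Let $w\notin\mathbb F$. By Lemma 4, $|w|\le\Omega$, $y=b-z=\delta+\varepsilon$, and $\mathrm{ulp}(a)\le\mathrm{ulp}(b)$. So $s$ is a multiple of $\mathrm{ulp}(a)$ outside $\mathbb F$. This gives $g\ge\beta\,\mathrm{ulp}(a)$ and $x\in\beta\,\mathrm{ulp}(a)\mathbb Z$.

The pair $(x,-a)$ is therefore aligned and is not a carry pair. Its sum is $w$, which was rounded to $z$. Theorem 2 applied to this pair gives $z-x\in\mathbb F$. Hence $z'=x-z$ and $y'=\circ_5(-\varepsilon)$.

If $\varepsilon\in\mathbb F$, then $t=\circ_6(\delta)$, which equals $\delta$ exactly when $\delta\in\mathbb F$.

If $\varepsilon\notin\mathbb F$, put $h=\mathrm{uls}(w)=\mathrm{uls}(\varepsilon)$. Both $z$ and $y'$ lie in $\beta h\mathbb Z$ by Lemma 1(iv). Theorem 1 applied to $(x,-a)$ gives $w\notin\mathbb F_{2p}$. So $h<u\cdot\mathrm{ulp}(w)\le\mathrm{ulp}(b)/\beta$ by Lemma 4(i), and $b\in\beta h\mathbb Z$. Then $y+y'\in\beta h\mathbb Z$, and a finite $t$ lies in $\beta h\mathbb Z$ by Lemma 1(iii). Since $\delta=b-w\notin\beta h\mathbb Z$, we get $t\ne\delta$.

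**Sufficiency of (i) and (ii).** If $s\notin\mathbb F_{2p}$, then Lemma 2 and (ii) give $B=a\notin ug\mathbb Z$ and $g\le\mathrm{ulp}(b)$, contradicting (i). So $s\in\mathbb F_{2p}$ and $\delta\in\mathbb F$.

By Theorem 1, it remains to show that $w\in\mathbb F_{2p}$ when $w\notin\mathbb F$. The numbers $a$, $b$, $x$ and $w$ all lie in $u\cdot\mathrm{ulp}(b)\mathbb Z$, which settles the case $\mathrm{ulp}(w)\le\mathrm{ulp}(b)$.

Otherwise $\mathrm{ulp}(w)=\beta\,\mathrm{ulp}(b)$ by Lemma 4(i). Then $|\delta|=|b-w|\ge\mathrm{ulp}(b)$, so $g\ge\mathrm{ulp}(w)$. Both $\delta\in ug\mathbb Z$ and $b$ are multiples of $u\cdot\mathrm{ulp}(w)$, and hence so is $w$.

**Necessity of (i) and (ii).** If (ii) fails, then $s\notin\mathbb F_{2p}$, and some choice of $x$ gives $\delta\notin\mathbb F$.

If (i) fails, then $0<|a|<\mathrm{ulp}(b)/\beta$, so $b$ is a neighbor of $s$. Whichever of $b+a$ and $b-a$ is larger in magnitude has the same ulp as $b$, so it lies outside $\mathbb F_{2p}$. If it is $b+a$, some choice of $x$ again gives $\delta\notin\mathbb F$. If it is $b-a$, choose $x=b$, so that $w=b-a$, and let $z$ be the neighbor of $w$ other than $b$. Theorem 1 gives $\varepsilon\notin\mathbb F$. ∎

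Compared with Theorem 4, the three extra operations remove the carry condition and weaken alignment by $p$ digits. Operand order can still matter. In base 2, TwoSum$(2^p,-2^{-p})$ is always an EFT, while TwoSum$(-2^{-p},2^p)$ returns $t=0$ under RU.

### 5.2 ExtractScalar

ExtractScalar [12] runs FastTwoSum with an anchor $a$ and returns $(z,y)$ as a splitting of $b$. The splitting is exact when $z+y=b$.

**Theorem 7.** *Let $x$ and $z$ be finite. The splitting is inexact if and only if $|a+b|\le\Omega$, the pair $(a,b)$ is distant, and $x\ne a$. In particular, let $\beta=2$ and let all operations use RO. Then $a$ splits every $b\in\mathbb F$ exactly if and only if $M_a$ is odd or $\mathrm{ulp}(a)\le2^p\omega$.*

*Proof.* The splitting is exact if and only if $b-z\in\mathbb F$. By Theorem 5 and Lemma 4(iii), this holds when $|s|>\Omega$ or Property 1 fails. Otherwise $b-z=\delta$. By the proof of Theorem 3, Property 1 holds and Property 2 fails exactly for distant pairs with $x\ne a$.

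Under RO, $x$ and $z$ are always finite. If $M_a$ is odd, every distant pair has $x=a$. If $\mathrm{ulp}(a)\le2^p\omega$, Lemma 2(ii) shows that no pair $(a,b)$ is distant. If neither holds, then $|a|<\Omega$, and $b=\mathrm{sgn}(a)\,\omega$ gives a distant pair with $x\ne a$. ∎

### 5.3 FastTwoSum with More Outputs

Theorem 1 shows that the limit of $2p$ digits is inherent in returning a faithfully rounded sum and one correction term. Repeating the last two operations lifts the limit. For $k\ge2$, consider the following algorithm, which uses $2k-1$ operations and is FastTwoSum when $k=2$.

$$
\boxed{\begin{aligned}
&a_1=a,\qquad x_1=\circ(a_1+b)\\
&\textbf{for } i=2,\dots,k:\quad a_i=\circ(a_{i-1}-x_{i-1}),\quad x_i=\circ(a_i+b)\\
&\textbf{return }x_1,\dots,x_k
\end{aligned}}
$$

**Theorem 8.** *Let $|a+b|\le\Omega$. Then $x_1+\dots+x_k=a+b$ under all faithful roundings if and only if $a+b\in\mathbb F$ or both of the following conditions hold:*

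- *(i) $(a,b)$ is aligned and is not a carry pair;*
- *(ii) $b\in u^{k-1}\cdot\mathrm{ulp}(a+b)\mathbb Z$.*

*Proof.* We use induction on $k$. Theorem 4 is the case $k=2$, so let $k>2$. If $a_i+b\in\mathbb F$ for some $i$, then $x_i=a_i+b$ and all later outputs vanish. Hence every run on a safe pair succeeds, and safe pairs satisfy the criterion.

Suppose $s\notin\mathbb F$ and (i) fails. By Theorem 2, some choice of $x_1$ violates Property 1. By Lemma 4, either $a_2$ is infinite, or $a_2+b$ lies in $\mathbb F$ and differs from $\delta$. That run fails.

The remaining pairs are distant. The choice $x_1=a$ gives $a_2=0$ and succeeds. The other choice gives $a_2=-\mathrm{sgn}(b)g$ and $a_2+b=\delta\notin\mathbb F$. By Lemma 2(ii), $g/\beta<|\delta|<g$ and $\mathrm{ulp}(\delta)=ug$. The pair $(a_2,b)$ is aligned and has opposite signs, so it is not a carry pair. By induction, $x_2+\dots+x_k=\delta$ in all runs exactly when $b\in u^{k-2}\cdot ug\mathbb Z$. ∎

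The pair $a=\beta^p$, $b=-\beta^{-(k-1)p}$ satisfies the criterion and has exponent difference $kp$.

## 6 Related Work

The closest work is that of Park, Lim and Nagarakatte [11]. We adopt their separation into Properties 1 and 2, and the sufficiency half of Theorem 1 uses their divisibility argument. They also show that $\delta\in\mathbb F$ under saturation, that an aligned pair with odd $M_a$ gives an EFT under RO, and that ExtractScalar is exact under RO for $a=2^k+\mathrm{ulp}(2^k)$ and $|b|\le2^k$. Theorems 4, 5 and 7 and Corollary 2 replace these sufficient conditions by equivalences.

Jeannerod and Zimmermann [5] prove that alignment implies Property 1 in base 2, and they show that the sign conditions of Corollary 3 are sufficient for aligned pairs. For aligned binary operands whose exponents differ by more than $p$, they identify $x+y$ under directed rounding with a rounding of $a+b$ to $2p$ bits. The role of $\mathbb F_{2p}$ for those operands is therefore already present in their work. As discussed in [11], Linnainmaa [8] had earlier given a $2p$-digit condition for Property 2 under RZ and RO, as well as the odd-significand condition.

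Yang et al. [14, Lemma 3.1] prove that aligned binary operands with $\mathrm{ufp}(a)\le\mathrm{ufp}(b)$ give an EFT under faithful rounding. They also give one pair showing that $\mathrm{ulp}(b)$ cannot simply be halved in this condition. Yang [13] remarks that the round-to-nearest version extends to base 3. Corollary 4 agrees with this, while Theorem 3 shows that the extension fails under RU. Theorem 3 also identifies all successful pairs that are not aligned.

Lange and Oishi [7] give sufficient conditions in arbitrary bases by bounding the significand of $b$. Under RN, their bound is $\lceil\beta^p-\beta/2\rceil$. The carry condition also takes the relevant digit of $a$ into account, and it is exact. For example, with $\beta=10$ and $p=2$, the pair $(31,98)$ exceeds their bound but is safe.

Boldo, Graillat and Muller [1] bound the errors of FastTwoSum and TwoSum under faithful rounding and analyze overflow. Corbineau and Zimmermann [3] bound the error of FastTwoSum under directed rounding, including for reversed operands. More recently, FastTwoSum has been analyzed for the P3109 formats [2] and used for dot products under RO [10]. To our knowledge, the necessity of Properties 1 and 2 and the full classification in Theorems 3 and 5 have not appeared before.

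## 7 Conclusion and Future Work

We have decided, for every pair of operands and every choice of faithful roundings in any base, whether FastTwoSum is an EFT. For sums in range, safe pairs always succeed, three explicit classes succeed in exactly one rounding direction, and all other pairs fail. No further weakening of the conditions is possible in this model. The same analysis gives exact conditions for TwoSum, for ExtractScalar and for a variant with $k$ outputs.

The proofs assume gradual underflow and a single format for all operations. Flush-to-zero arithmetic and mixed-precision versions of FastTwoSum remain to be classified.

## References

[1] S. Boldo, S. Graillat and J.-M. Muller. On the robustness of the 2Sum and Fast2Sum algorithms. *ACM Trans. Math. Softw.* 44(1), 2017.

[2] T.-C. Chang, S. Park, J. P. Lim and S. Nagarakatte. FLoPS: Semantics, operations, and properties of P3109 floating-point representations in Lean. arXiv:2602.15965, 2026.

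[3] S. Corbineau and P. Zimmermann. Note on FastTwoSum with directed roundings. HAL hal-03798376, 2024.

[4] T. J. Dekker. A floating-point technique for extending the available precision. *Numer. Math.* 18:224–242, 1971.

[5] C.-P. Jeannerod and P. Zimmermann. FastTwoSum revisited. *IEEE Symposium on Computer Arithmetic (ARITH)*, 2025.

[6] D. E. Knuth. *The Art of Computer Programming*, Vol. 2, 3rd edition. Addison-Wesley, 1998.

[7] M. Lange and S. Oishi. A note on Dekker's FastTwoSum algorithm. *Numer. Math.* 145:383–403, 2020.

[8] S. Linnainmaa. Analysis of some known methods of improving the accuracy of floating-point sums. *BIT* 14:167–202, 1974.

[9] O. Møller. Quasi double-precision in floating point addition. *BIT* 5:37–50, 1965.

[10] *OddDot: Formally verified, correctly rounded dot products under round-to-odd.* arXiv:2612.14038, 2026.

[11] S. Park, J. P. Lim and S. Nagarakatte. Odd but error-free FastTwoSum: More general conditions for FastTwoSum as an error-free transformation for faithful rounding modes. arXiv:2601.17198, 2026.

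[12] S. M. Rump, T. Ogita and S. Oishi. Accurate floating-point summation part I: Faithful rounding. *SIAM J. Sci. Comput.* 31(1):189–224, 2008.

[13] Y. Yang. A note on the renormalization of floating-point expansions. arXiv:2611.35409, 2026.

[14] Y. Yang, X. Lyu, S. He, X. Lu, J. Qi and Z. Li. On the robustness of double-word addition algorithms. arXiv:2404.05948, 2024.
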